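\documentclass[times,sort&compress,3p]{elsarticle}
\journal{}
\usepackage{amsthm,amsmath,amssymb,bm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{cond}[thm]{Condition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Pr}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{On the best possible rate in Stute's representation}
\author{Claude}
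\date{Autonomous unpublished manuscript}

\begin{abstract}
Stute's representation approximates the empirical copula process, uniformly and almost surely, by a normalized sum of independent centered terms, with an error of order $n^{-1/4}$ up to logarithms. We determine how small the error can be made when both the estimator and the bounded summands may be chosen freely. Under the usual second-order conditions on the copula, the answer is $n^{-3/10}(\log n \log\log n)^{2/5}$. This rate is attained by a class of smooth, possibly data-adaptive empirical copulas which contains an empirical Bernstein copula of degree close to $n^{4/5}$. No estimator has an error of smaller order for all twice continuously differentiable copulas. If the classical summands are retained, no estimator improves on Stute's original rate.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\bm X_1,\bm X_2,\dots$ be independent random vectors in $\R^d$, $d \geq 2$, with a common distribution function (d.f.) $F$ whose margins $F_1,\dots,F_d$ are continuous, and write $\Xc_n = (\bm X_1,\dots,\bm X_n)$. The \emph{copula} $C$ of $F$ \cite{Skl59} is the d.f.\ of the vectors $\bm U_i = (F_1(X_{i1}),\dots,F_d(X_{id}))$. With $\bm R_i$ the vector of componentwise ranks of $\bm X_i$ in $\Xc_n$, the \emph{empirical copula} and the associated process are
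$$
C_n(\bm u) = \frac1n \sum_{i=1}^n \1(\bm R_i/n \leq \bm u), \qquad \Cb_n(\bm u) = \sqrt n \{C_n(\bm u) - C(\bm u)\}, \qquad \bm u \in [0,1]^d.
$$
We write $\|\cdot\|$ for the uniform norm and set $q(t) = t(1-t)$. The standard smoothness requirement for the almost sure study of $\Cb_n$ is due to Segers \cite{Seg12}.

\begin{cond}[Smooth first- and second-order partial derivatives]
\label{cond:C}
Let $V_j = \{\bm u \in [0,1]^d : 0 < u_j < 1\}$. For all $j,k \in \{1,\dots,d\}$, the derivatives $\dot C_j = \partial C/\partial u_j$ and $\ddot C_{jk} = \partial^2 C/(\partial u_j \partial u_k)$ are defined and continuous on $V_j$ and on $V_j \cap V_k$, respectively. Moreover, $|\ddot C_{jk}(\bm u)| \leq L/\max\{q(u_j),q(u_k)\}$ on $V_j \cap V_k$ for some constant $L$.
\end{cond}

We put $\dot C_j = 0$ outside $V_j$, so that $0 \leq \dot C_j \leq 1$ everywhere. Let $G_n$ be the empirical d.f.\ of $\bm U_1,\dots,\bm U_n$, let $\alpha_n = \sqrt n(G_n - C)$, and denote their margins by $G_{n,j}$ and $\alpha_{n,j}$. Define
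$$
\tilde\Cb_n(\bm u) = \alpha_n(\bm u) - \sum_{j=1}^d \dot C_j(\bm u)\alpha_{n,j}(u_j), \qquad \bm u \in [0,1]^d.
$$
\emph{Stute's representation} \cite{Stu84}, proved under Condition~\ref{cond:C} in \cite[Proposition~4.2]{Seg12}, is the statement that
\begin{equation}
\label{eq:stute}
\|\Cb_n - \tilde\Cb_n\| = O(r_n) \quad \text{almost surely}, \qquad \text{where} \quad r_n = n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}.
\end{equation}
It reduces questions about ranks to questions about sums of independent terms, simultaneously for all large $n$. An exact limit law for independent components is given in \cite{Deh09}, and a high-dimensional version in \cite{BucPak24}.

With open-end change-point detection in view, Kojadinovic \cite{Koj22} extended~\eqref{eq:stute} to the smooth estimators of \cite{KojYi22}. For each $n$, $\bm x \in (\R^d)^n$ and $\bm u \in [0,1]^d$, let $\nu_{\bm u}^{\bm x}$ be a probability measure on $[0,1]^d$ with mean $\bm u$, measurable in $\bm x$, whose $j$th margin depends on $\bm u$ only through $u_j$. Let $W_{j,u_j}^{\bm x}$ be a random variable distributed according to that margin. The estimators and their processes are
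\begin{equation}
\label{eq:Cnu}
C_n^\nu(\bm u) = \int_{[0,1]^d} C_n(\bm w)\,\dd\nu_{\bm u}^{\Xc_n}(\bm w), \qquad \Cb_n^\nu = \sqrt n(C_n^\nu - C).
\end{equation}
Independent $\mathrm{Binomial}(m,u_j)/m$ components give the \emph{empirical Bernstein copula} of degree $m$ \cite{SanSat04}, which for $m = n$ is the \emph{empirical beta copula} \cite{SegSibTsu17}. Assuming that $\Var(W_{j,u}^{\bm x}) \leq \kappa q(u)/n^\gamma$ with $\gamma \in [1,2)$, Theorem~2.2 of \cite{Koj22} bounds $\|\Cb_n^\nu - \tilde\Cb_n\|$ almost surely. The bound is $O(n^{-1/6})$ for $\gamma = 1$ and improves to $O(r_n)$ for $\gamma > 5/4$, so that smoothing appears as a cost. The proof, however, passes through the auxiliary process
\begin{equation}
\label{eq:tilde:nu}
\tilde\Cb_n^\nu(\bm u) = \int_{[0,1]^d} \tilde\Cb_n(\bm w)\,\dd\nu_{\bm u}^{\Xc_n}(\bm w), \qquad \bm u \in [0,1]^d.
\end{equation}
For non-adaptive smoothing, $\tilde\Cb_n^\nu$ is a normalized sum of independent, centered and bounded terms, just like $\tilde\Cb_n$, and it could be much closer to $\Cb_n^\nu$. This suggests the question studied in this note: \emph{how close to such a sum can the error of a copula estimator be?} We show that the optimal almost sure rate under Condition~\ref{cond:C}, logarithmic factors included, is
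\begin{equation}
\label{eq:rho}
\rho_n = n^{-3/10}(\log n\log\log n)^{2/5}.
\end{equation}
It is reached, up to logarithms, at $\gamma = 4/5$, that is, by smoothing more than is allowed in \cite{Koj22}.

For quantiles, it is known that smoothing can make an estimator more linear. Cs\"org\H{o} and Horv\'ath \cite{CsoHor95} showed that the Bahadur--Kiefer remainder of smoothed processes can behave quite differently from the classical one. In quantile regression with a bandwidth $h \gg (\log n/n)^{1/3}$, Fernandes, Guerre and Horta \cite[Theorem~2]{FerGueHor21} obtained a remainder of order $\{\log n/(nh)\}^{1/2}$ in probability, around the smoothed target and for levels bounded away from $0$ and $1$. Our upper bound is an instance of the same phenomenon, which we need almost surely, up to the boundary, and for $h$ close to $n^{-2/5}$. The main contribution is the matching lower bound over all estimators and all choices of summands, for which we know of no counterpart in the literature. It is related in spirit to the bias--variance lower bounds of \cite{DerSch23}. To obtain the iterated logarithm, we borrow from sequential testing the idea, going back to Farrell \cite{Far64}, of changing measure on disjoint first-occurrence events.

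\section{Main results}

We first specify which approximating processes are allowed.

\begin{defn}[Linear term]
\label{def:lin}
A linear term for $F$ is a sequence of processes $\Lb_n(\bm u) = n^{-1/2}\sum_{i=1}^n \psi_{n,i,\bm u}(\bm X_i)$, $\bm u \in [0,1]^d$, where the $\psi_{n,i,\bm u}$ are non-random Borel functions such that $\int \psi_{n,i,\bm u}\,\dd F = 0$ and, for all large $n$, $\sup_{i,\bm u,\bm x}|\psi_{n,i,\bm u}(\bm x)| \leq n^{1/5}$.
\end{defn}

The summands may depend on $F$ in an arbitrary way. Some restriction on their size is needed for the centering to be meaningful, since any bias could otherwise be hidden on a set that the sample never visits. The summands of $\tilde\Cb_n$ are bounded by $d+1$.

To gain from smoothing, the spread of the smoothing distributions has to be controlled from below as well as from above.

\begin{cond}[Spread condition]
\label{cond:W}
There are a constant $\kappa > 0$ and integers $m_n$ such that, for all large $n$, $n^{2/3}\log n \leq m_n \leq n$ and, for all $\bm x \in (\R^d)^n$, $j \in \{1,\dots,d\}$ and $u \in [0,1]$:
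\begin{itemize}
\item[(i)] $\Var(W_{j,u}^{\bm x}) \leq \kappa q(u)/m_n$;
\item[(ii)] if $q(u) \geq m_n/n$, the probability mass function of $\lfloor m_n W_{j,u}^{\bm x}\rfloor$ is unimodal and bounded by $\kappa\{m_n q(u)\}^{-1/2}$.
\end{itemize}
\end{cond}

Only the margins of the smoothing distributions are constrained. The condition holds with $\kappa = 1$ for $\mathrm{Binomial}(m_n,u)/m_n$ margins. Let $\mu_{\bm u}^{\bm x}$ be the product of the margins of $\nu_{\bm u}^{\bm x}$, and define $\tilde\Cb_n^\mu$ as in~\eqref{eq:tilde:nu}.

\begin{thm}
\label{thm:upper}
Under Conditions~\ref{cond:C} and~\ref{cond:W},
\begin{equation}
\label{eq:upper}
\|\Cb_n^\nu - \tilde\Cb_n^\nu\| = O(n^{1/2}m_n^{-1}) + O\big(m_n^{1/4}n^{-1/2}(\log n\log\log n)^{1/2}\big) \qquad \text{almost surely},
\end{equation}
and the same bound holds for $\|\Cb_n^\nu - \tilde\Cb_n^\mu\|$. In particular, both are $O(\rho_n)$ almost surely if $m_n$ is of the exact order of $m_n^* = \lceil n^{4/5}(\log n\log\log n)^{-2/5}\rceil$.
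\end{thm}

The process $\tilde\Cb_n^\mu$ is a linear term as soon as the margins of the smoothing distributions are non-random. Their dependence structure may be chosen from the data, as is done in \cite{KojYi22,KojMar26}. The proof also gives $\|\tilde\Cb_n^\mu - \tilde\Cb_n\| \to 0$ almost surely, so the weak limit is the usual one.

In sequential problems, one would like $\sqrt n\,\Lb_n$ to be the $n$th partial sum of a single sequence of independent terms. This can be arranged at no cost in the rate. Let $C_{n,m}$ be the empirical Bernstein copula of degree $m$ of $\Xc_n$, with $C_{0,m} = 0$. Set $m_1^* = m_2^* = 1$ and $m(i) = m^*_{2^k}$ for $2^{k-1} < i \leq 2^k$, $k \geq 0$.

\begin{cor}
\label{cor:seq}
Let $\hat C_n = n^{-1}\sum_{i=1}^n \{i\,C_{i,m(i)} - (i-1)\,C_{i-1,m(i)}\}$. Under Condition~\ref{cond:C}, there is a linear term $\Lb_n$, whose summands are bounded by $d+1$ and do not depend on $n$, such that $\|\sqrt n(\hat C_n - C) - \Lb_n\| = O(\rho_n)$ almost surely.
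\end{cor}

We now turn to optimality. By an \emph{estimator}, we mean any sequence $T_n$ such that $T_n(\bm u)$ is a real Borel function of $\Xc_n$ for each $\bm u \in [0,1]^d$. It need not be of the form~\eqref{eq:Cnu}, nor even based on ranks.

\begin{thm}
\label{thm:lower}
Let $T_n$ be any estimator.
\begin{itemize}
\item[(i)] There is a d.f.\ $F$ with continuous margins, whose copula $C$ is twice continuously differentiable on $[0,1]^d$, such that, for every linear term $\Lb_n$ for $F$,
$$
\limsup_{n\to\infty}\rho_n^{-1}\|\sqrt n(T_n - C) - \Lb_n\| > 0 \qquad \text{with positive probability}.
$$
\item[(ii)] There is a d.f.\ $F$ with continuous margins, whose copula $C$ is the independence copula, such that
$$
\limsup_{n\to\infty} r_n^{-1}\|\sqrt n(T_n - C) - \tilde\Cb_n\| > 0 \qquad \text{with positive probability}.
$$
\end{itemize}
\end{thm}

The copulas in Theorem~\ref{thm:lower} satisfy Condition~\ref{cond:C}. Hence, by (i), the rate $O(\rho_n)$ in Theorem~\ref{thm:upper} cannot be replaced by $o(\rho_n)$ through any choice of estimator and linear term. By (ii), the linear term has to be changed in order to improve on~\eqref{eq:stute} at all. The d.f.\ $F$ does not vary with $n$, and the proof shows that the unfavorable copulas in (i) are generic, in the sense of Baire, within the family used. We make no claim about optimal constants, or about smaller classes of smoother copulas.

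\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:seq}}

From now on, $\ell = \log n$ and $\ell_2 = \log\log n$. In this section, $m = m_n$, $b_n = m^{1/4}n^{-1/2}(\ell\ell_2)^{1/2}$, and $K$ is a constant depending only on $d$, $L$ and $\kappa$, whose value may change from line to line. Given $\bm u$ and the data, $\bm W$ has law $\nu_{\bm u}^{\Xc_n}$ and $\Ex_{\bm u}$ denotes integration with respect to $\bm W$ only. As in \cite{Koj22}, we separate the bias from the stochastic part:
\begin{equation}
\label{eq:decomp}
\Cb_n^\nu(\bm u) - \tilde\Cb_n^\nu(\bm u) = \sqrt n\,\Ex_{\bm u}\{C(\bm W) - C(\bm u)\} + \Ex_{\bm u}\{\Cb_n(\bm W) - \tilde\Cb_n(\bm W)\}.
\end{equation}
In \cite{Koj22}, the last term is bounded by $\|\Cb_n - \tilde\Cb_n\|$. The gain will come from cancellation within it. With the convention $0/0 = 0$, define
$$
\Omega(\bm u,\bm v) = \sum_{j=1}^d \frac{(v_j - u_j)^2}{q(u_j) + |v_j - u_j|}, \qquad \bm u,\bm v \in [0,1]^d.
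$$
Condition~\ref{cond:W}(i) implies that
\begin{equation}
\label{eq:EOmega}
\Ex_{\bm u}\,\Omega(\bm u,\bm W) \leq d\kappa/m.
\end{equation}
Since $\bm W$ has mean $\bm u$, \eqref{eq:EOmega} and Lemma~\ref{lem:taylor} below bound the first term on the right of~\eqref{eq:decomp} by $K\sqrt n/m$ in absolute value. Theorem~\ref{thm:upper} is then a consequence of Lemma~\ref{lem:stoc}, for which Lemmas~\ref{lem:bern}--\ref{lem:quant} prepare the ground.

\begin{lem}
\label{lem:taylor}
Under Condition~\ref{cond:C}, for all $\bm u,\bm v \in [0,1]^d$ and $j \in \{1,\dots,d\}$,
\begin{align}
\label{eq:taylor}
\Big|C(\bm v) - C(\bm u) - \sum_{k=1}^d \dot C_k(\bm u)(v_k - u_k)\Big| &\leq K\Omega(\bm u,\bm v), \\
\label{eq:grad}
q(v_j)\{\dot C_j(\bm v) - \dot C_j(\bm u)\}^2 &\leq K\Omega(\bm u,\bm v).
\end{align}
\end{lem}

\begin{proof}[\bf Proof]
Let $\Delta_k = |v_k - u_k|$, $q_k = q(u_k)$ and $J = \{k : \Delta_k < q_k/2\}$. The $k$th term of $\Omega(\bm u,\bm v)$ is at least $2\Delta_k^2/(3q_k)$ if $k \in J$, and at least $\Delta_k/3$ otherwise. As $q$ is $1$-Lipschitz, any $\bm z$ in the box with opposite corners $\bm u$ and $\bm v$ satisfies $q_k/2 \leq q(z_k) \leq 3q_k/2$ for $k \in J$. Therefore, on that box,
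\begin{equation}
\label{eq:box}
|\ddot C_{jk}(\bm z)| \leq 2L(q_jq_k)^{-1/2} \quad \text{if } j,k \in J, \qquad |\ddot C_{jk}(\bm z)| \leq 2L/q_j \quad \text{if } j \in J \text{ and } 0 < z_k < 1.
\end{equation}
Replacing $v_k$ by $u_k$ for every $k \notin J$ changes the left-hand side of~\eqref{eq:taylor} by at most $2\sum_{k \notin J}\Delta_k$. After this replacement, Taylor's formula in the coordinates in $J$ bounds it by $L(\sum_{k \in J}\Delta_kq_k^{-1/2})^2 \leq Ld\sum_{k \in J}\Delta_k^2/q_k$. This proves~\eqref{eq:taylor}.

If $j \notin J$, then~\eqref{eq:grad} follows from $q(v_j) \leq q_j + \Delta_j \leq 3\Delta_j$. If $j \in J$, move from $\bm u$ to $\bm v$ one coordinate at a time, and let $\delta_k$ be the change in $\dot C_j$ at step $k$. By~\eqref{eq:box} and the continuity of $\dot C_j$ on $V_j$, we have $q_j\delta_k^2 \leq 4L^2\Delta_k^2/q_k$ for $k \in J$, and $q_j\delta_k^2 \leq q_j|\delta_k| \leq 2L\Delta_k$ for $k \notin J$. Since $q(v_j) \leq 3q_j/2$, \eqref{eq:grad} follows.
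\end{proof}

For a bounded function $f$, let $\alpha_n(f) = n^{-1/2}\sum_{i=1}^n\{f(\bm U_i) - \Ex f(\bm U_i)\}$ and $\sigma^2(f) = \Var\{f(\bm U_1)\}$. The next lemma is a routine uniform version of Bernstein's inequality.

\begin{lem}
\label{lem:bern}
Almost surely, for all large $n$, the inequality $|\alpha_n(f)| \leq K\{\sigma(f)\sqrt\ell + \ell/\sqrt n\}$ holds for every function $f = \sum_{r=1}^{6d+2}c_r\1(\cdot \leq \bm v_r)$ with $c_r \in [-1,1]$ and $\bm v_r \in [0,1]^d$.
\end{lem}

\begin{proof}[\bf Proof]
The number of such functions for which the $c_r$ and the coordinates of the $\bm v_r$ are multiples of $1/n$ is polynomial in $n$. For these, the claim follows from Bernstein's inequality, a union bound and the Borel--Cantelli lemma. In particular, eventually, each slab $\{\bm z : (k-1)/n < z_j \leq k/n\}$ contains at most $K\ell$ of the points $\bm U_1,\dots,\bm U_n$. Each slab has probability $1/n$. Rounding the parameters of a general $f$ down to multiples of $1/n$ thus changes $\alpha_n(f)$ by at most $K\ell/\sqrt n$ and $\sigma(f)$ by at most $K/\sqrt n$.
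\end{proof}

We next show that the increments of $\tilde\Cb_n$ are nearly additive across coordinates. For $t \in \R$, let $Z_{j,\bm u}(t) = \alpha_n(f_{j,\bm u,t})$, where
$$
f_{j,\bm u,t}(\bm z) = \{\1(z_j \leq t) - \1(z_j \leq u_j)\}\Big\{\prod_{k \neq j}\1(z_k \leq u_k) - \dot C_j(\bm u)\Big\}.
$$

\begin{lem}
\label{lem:add}
Under Condition~\ref{cond:C}, almost surely, for all large $n$, all $\bm u,\bm v \in [0,1]^d$, all $s,t \in \R$ and all $j$,
\begin{align}
\label{eq:Zmod}
|Z_{j,\bm u}(t) - Z_{j,\bm u}(s)| &\leq K\big(\sqrt{\ell|t-s|} + \ell/\sqrt n\big), \\
\label{eq:add}
\Big|\tilde\Cb_n(\bm v) - \tilde\Cb_n(\bm u) - \sum_{j=1}^d Z_{j,\bm u}(v_j)\Big| &\leq K\big\{\sqrt{\ell\,\Omega(\bm u,\bm v)} + \ell/\sqrt n\big\}.
\end{align}
\end{lem}

\begin{proof}[\bf Proof]
In~\eqref{eq:Zmod}, we may truncate $s$ and $t$ to $[0,1]$ and apply Lemma~\ref{lem:bern}, since $\sigma^2(f_{j,\bm u,t} - f_{j,\bm u,s}) \leq |t-s|$. Write $a_j = \1(z_j \leq u_j)$ and $a_j' = \1(z_j \leq v_j)$. The left-hand side of~\eqref{eq:add} equals $|\alpha_n(f' - f'')|$, where
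$$
f' = \prod_j a_j' - \prod_j a_j - \sum_j (a_j' - a_j)\prod_{k \neq j}a_k, \qquad f'' = \sum_j\{\dot C_j(\bm v) - \dot C_j(\bm u)\}a_j'.
$$
By~\eqref{eq:grad}, $\sigma^2(f'') \leq K\Omega(\bm u,\bm v)$. The function $f'$ is bounded by $d+1$ and vanishes unless $a_j \neq a_j'$ and $a_k \neq a_k'$ for some $j \neq k$. For given $j$ and $k$, the probability of this event is, up to sign, a mixed difference of $C$ in coordinates $j$ and $k$, the other coordinates being equal to $1$. Expand its four terms by~\eqref{eq:taylor} around the corner $(u_j,u_k)$. The affine parts cancel, so the probability is at most $K\Omega(\bm u,\bm v)$. Hence $\sigma^2(f' - f'') \leq K\Omega(\bm u,\bm v)$, and Lemma~\ref{lem:bern} gives~\eqref{eq:add}.
\end{proof}

Let $Q_j(t)$ be the $\lfloor nt\rfloor$th smallest of $U_{1j},\dots,U_{nj}$, with $Q_j(t) = 0$ if $t < 1/n$. Set $\beta_j(t) = Q_j(t) - t$ and $\bm Q(\bm w) = (Q_1(w_1),\dots,Q_d(w_d))$. As in \cite{Stu84,Seg12}, we rely on the almost sure identity $C_n = G_n \circ \bm Q$.

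\begin{lem}
\label{lem:quant}
Under Condition~\ref{cond:C}, almost surely, for all large $n$, all $s,t \in [0,1]$ and all $j$,
\begin{align}
\label{eq:Q1}
|\beta_j(t)| &\leq K\big\{\sqrt{q(t)\ell_2/n} + \ell_2/n\big\}, \\
\label{eq:Q2}
|\beta_j(t) - \beta_j(s)| &\leq K\big(\sqrt{|t-s|\ell/n} + \ell/n\big), \\
\label{eq:Q3}
\|\Cb_n - \tilde\Cb_n \circ \bm Q\| &\leq K\ell/\sqrt n.
\end{align}
\end{lem}

\begin{proof}[\bf Proof]
Let $\delta_n = 25\ell_2/n$. By Theorem~2 of \cite{CsoRev78},
$$
\limsup_{n\to\infty}\sup_{\delta_n \leq t \leq 1-\delta_n}\{q(t)\ell_2/n\}^{-1/2}|G_{n,j}^{-1}(t) - t| \leq 4 \qquad \text{almost surely}.
$$
As $Q_j(t) = G_{n,j}^{-1}(\lfloor nt\rfloor/n)$ for $t \geq 1/n$, this gives~\eqref{eq:Q1}, the two end intervals being covered by monotonicity.

For $s < t$, the interval $(Q_j(s),Q_j(t)]$ has length $x = Q_j(t) - Q_j(s)$ and empirical mass $y = (\lfloor nt\rfloor - \lfloor ns\rfloor)/n$. Lemma~\ref{lem:bern} gives $|x - y| \leq K(\sqrt{x\ell/n} + \ell/n)$, whence $x \leq 2y + K\ell/n$. Substituting this back and using $|y - (t-s)| \leq 1/n$ yields~\eqref{eq:Q2}.

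Finally, fix $\bm w$, and let $\bm v = \bm Q(\bm w)$ and $w_j' = \lfloor nw_j\rfloor/n = G_{n,j}(v_j)$. Then $\alpha_{n,j}(v_j) = \sqrt n(w_j' - v_j)$, so that
$$
\tilde\Cb_n(\bm v) - \Cb_n(\bm w) = \sqrt n\Big\{C(\bm w) - C(\bm v) - \sum_{j=1}^d\dot C_j(\bm v)(w_j' - v_j)\Big\}.
$$
By~\eqref{eq:taylor}, this is at most $\sqrt n\{d/n + K\Omega(\bm v,\bm w')\}$ in absolute value. Lemma~\ref{lem:bern} gives $|w_j' - v_j| \leq K\{\sqrt{q(v_j)\ell/n} + \ell/n\}$. Distinguishing the cases $q(v_j) \geq \ell/n$ and $q(v_j) < \ell/n$, we get $\Omega(\bm v,\bm w') \leq K\ell/n$, which proves~\eqref{eq:Q3}.
\end{proof}

\begin{lem}
\label{lem:stoc}
Under Conditions~\ref{cond:C} and~\ref{cond:W}, almost surely,
$$
\sup_{\bm u \in [0,1]^d}\big|\Ex_{\bm u}\{\Cb_n(\bm W) - \tilde\Cb_n(\bm W)\}\big| = O(b_n), \qquad \|\tilde\Cb_n^\nu - \tilde\Cb_n^\mu\| = O(b_n), \qquad \|\tilde\Cb_n^\mu - \tilde\Cb_n\| \to 0.
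$$
\end{lem}

\begin{proof}[\bf Proof]
We fix a realization and a large $n$ for which the inequalities of Lemmas~\ref{lem:add} and~\ref{lem:quant} hold. All bounds below are uniform in $\bm u$. Since $m \geq n^{2/3}\ell$,
\begin{equation}
\label{eq:small}
\sqrt{\ell/m} + \ell/\sqrt n + m^{-1/8}n^{-1/4}\ell^{3/4} \leq Kb_n.
\end{equation}

\emph{Reduction to the margins:} By~\eqref{eq:Q1} and~\eqref{eq:Q2}, $|Q_j(w_j) - u_j| \leq K\{|w_j - u_j| + \sqrt{q(u_j)\ell/n} + \ell/n\}$. For $a \geq 0$, the function $x \mapsto x^2/(a+x)$ is increasing on $[0,\infty)$, is at most $\min(x,x^2/a)$, and grows by a factor of at most $c^2$ when $x$ is multiplied by $c \geq 1$. Hence $\Omega(\bm u,\bm Q(\bm w)) \leq K\{\Omega(\bm u,\bm w) + \ell/n\}$. Apply~\eqref{eq:add} with $\bm v = \bm Q(\bm W)$ and with $\bm v = \bm W$. By~\eqref{eq:Q3}, \eqref{eq:EOmega}, \eqref{eq:small} and Jensen's inequality,
\begin{align}
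\nonumber
\Ex_{\bm u}\Cb_n(\bm W) &= \tilde\Cb_n(\bm u) + \sum_{j=1}^d\Ex_{\bm u}Z_{j,\bm u}\{Q_j(W_j)\} + O(b_n), \\
\label{eq:marg}
\Ex_{\bm u}\tilde\Cb_n(\bm W) &= \tilde\Cb_n(\bm u) + \sum_{j=1}^d\Ex_{\bm u}Z_{j,\bm u}(W_j) + O(b_n).
\end{align}
The sum in~\eqref{eq:marg} is the same for $\nu$ and $\mu$, which proves the second claim. By~\eqref{eq:Zmod} and $Z_{j,\bm u}(u_j) = 0$, it is $O(m^{-1/4}\sqrt\ell)$, which proves the third. We now fix $j$ and drop the indices from $Z_{j,\bm u}$, $Q_j$, $\beta_j$, $W_j$ and $u_j$. It remains to show that $|\Ex_{\bm u}[Z\{Q(W)\} - Z(W)]| \leq Kb_n$.

\emph{Reduction to a translation:} Let $W' = \lfloor mW\rfloor/m$, and let $s$ be $\beta(u)$ rounded toward zero to a multiple of $1/m$. By~\eqref{eq:Q2} and Condition~\ref{cond:W}(i),
$$
\Ex_{\bm u}|Q(W) - W' - s| \leq 2/m + \Ex_{\bm u}|\beta(W) - \beta(u)| \leq K\big(1/m + m^{-1/4}\sqrt{\ell/n} + \ell/n\big).
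$$
By~\eqref{eq:Zmod}, Jensen's inequality and~\eqref{eq:small}, we may thus replace $Q(W)$ by $W' + s$, and $W$ by $W'$, at a cost of at most $Kb_n$.

\emph{Effect of the translation:} If $q(u) < m/n$, then $|s| \leq K\sqrt{m\ell_2}/n$ by~\eqref{eq:Q1}, and~\eqref{eq:Zmod} gives $|Z(W'+s) - Z(W')| \leq Kb_n$. Suppose that $q(u) \geq m/n$. Let $(p_k)$ be the probability mass function of $mW'$ and $p = \max_k p_k$, so that $p \leq \kappa\{mq(u)\}^{-1/2} \leq \kappa n^{-1/6}$. By unimodality, for $0 < y < p$, the set $\{k : p_k > y\}$ consists of consecutive integers. Their number $N_y$ satisfies $\int_0^p N_y\,\dd y = 1$. For any real $a$,
$$
\Ex_{\bm u}\{Z(W' + a + 1/m) - Z(W' + a)\} = \int_0^p\sum_{k : p_k > y}\Big\{Z\Big(\frac{k+1}{m} + a\Big) - Z\Big(\frac km + a\Big)\Big\}\,\dd y.
$$
The inner sum telescopes. By~\eqref{eq:Zmod} and the Cauchy--Schwarz inequality, the absolute value of the right-hand side is at most
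$$
K\int_0^p\big(\sqrt{\ell N_y/m} + \ell/\sqrt n\big)\,\dd y \leq K\big(\sqrt{\ell p/m} + p\ell/\sqrt n\big) \leq K\sqrt{\ell p/m},
$$
where we used $p\ell \leq 1$ and $m \leq n$. Add up $m|s|$ such increments. As $|s| \leq K\sqrt{q(u)\ell_2/n}$ by~\eqref{eq:Q1},
$$
|\Ex_{\bm u}\{Z(W'+s) - Z(W')\}| \leq Km\sqrt{q(u)\ell_2/n}\,\sqrt{\ell/m}\,\{mq(u)\}^{-1/4} = Kq(u)^{1/4}b_n,
$$
which completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:seq}]
For Bernstein smoothing of degree $m$, write $\tilde\Cb_n^\nu = n^{-1/2}\sum_{i=1}^n\psi_m(\bm X_i)$, the argument $\bm u$ being omitted. The function $\psi_m$ is centered and bounded by $d+1$. Let $D_{n,m} = n(C_{n,m} - C) - \sum_{i=1}^n\psi_m(\bm X_i)$. Then
$$
n(\hat C_n - C) - \sum_{i=1}^n\psi_{m(i)}(\bm X_i) = \sum_{i=1}^n(D_{i,m(i)} - D_{i-1,m(i)}) = D_{n,m(n)} + \sum_{i=1}^{n-1}(D_{i,m(i)} - D_{i,m(i+1)}).
$$
Only powers of $2$ contribute to the last sum. Theorem~\ref{thm:upper}, applied to the two sequences $m(n)$ and $m(n+1)$, shows that $\|D_{i,m(i)}\| + \|D_{i,m(i+1)}\| = O(i^{1/5}(\log i\log\log i)^{2/5})$ almost surely. Summing a geometric series, the total is $O(\sqrt n\rho_n)$.
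\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The argument compares the linear terms attached to two distributions which have the same copula and whose first margins differ by a small translation. A small remainder forces these linear terms to be close (Lemma~\ref{lem:chain}). On the other hand, each of them must respond correctly to small bumps added to the copula, which forces them to be far apart (Lemma~\ref{lem:sums}(ii)).

We first describe the distributions. Let $\Gc$ be the set of twice continuously differentiable functions $g$ on $[0,1]$ with $g(0) = g(1) = 0$ and $\sup|g''| < 1/2$. It is an open ball in a Banach space for the norm $\sup|g''|$. By Rolle's theorem, $|g'| < 1/2$ for $g \in \Gc$. Hence
$$
C_g(\bm u) = \{u_1u_2 + g(u_1)u_2(1-u_2)\}\prod_{j=3}^d u_j
$$
is a twice continuously differentiable copula with density $1 + g'(u_1)(1-2u_2)$. Fix a smooth function $\zeta : [0,1] \to [0,1]$ with $\zeta(0) = \zeta(1) = 0$, $\zeta = 1$ on $[1/8,7/8]$ and $|\zeta'| \leq 10$. For $t \in I = [0,1/20]$, let $H_t(x) = x + t\zeta(x)$, and let $F_{g,t}(\bm x) = C_g(H_t(x_1),x_2,\dots,x_d)$, $\bm x \in [0,1]^d$. This d.f.\ has copula $C_g$ and density
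$$
p_{g,t}(\bm x) = \{1 + t\zeta'(x_1)\}\big[1 + g'\{H_t(x_1)\}(1-2x_2)\big] \geq 1/4.
$$
The map $(g,t) \mapsto p_{g,t}$ is continuous for the uniform norm, and $|p_{g,s} - p_{g,t}| \leq 16|s-t|$. We write $\Pr_{g,t}$ and $\Ex_{g,t}$ when sampling from $F_{g,t}$. For an event $E$ determined by $\Xc_n$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:change}
\Pr_{\bar g,s}(E) \leq \Pr_{g,t}(E)^{1/2}\Big\{1 + \int\frac{(p_{\bar g,s} - p_{g,t})^2}{p_{g,t}}\Big\}^{n/2} \leq \Pr_{g,t}(E)^{1/2}\exp\Big\{2n\int(p_{\bar g,s} - p_{g,t})^2\Big\}.
\end{equation}
When $\bar g = g$, the exponential factor is at most $\exp\{512n(s-t)^2\}$.

In this section, functions of $\bm u$ are only evaluated at the points $(y,1/2,1,\dots,1)$, where $y$ ranges over the set $\Yc$ of rationals in $[1/4,3/4]$. We regard them as functions of $y$, and $\|\cdot\|$ now denotes the supremum over $\Yc$. It is enough to prove the theorem for this smaller norm, for which all the events below are measurable. Note that $C_g(y) = y/2 + g(y)/4$.

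An \emph{$n$-sum} is a statistic $S(y) = \sum_{i=1}^n\phi_{i,y}(\bm X_i)$, $y \in \Yc$, with non-random Borel summands bounded by $4n^{1/5}$. By modifying finitely many terms, we may assume that the bound in Definition~\ref{def:lin} holds for all $n$. With a linear term $\Lb_n$ for $F_{g,t}$, we then associate the $n$-sums $S_{n,g,t} = nC_g + \sqrt n\,\Lb_n$. They satisfy $\Ex_{g,t}S_{n,g,t} = nC_g$, and the remainder of interest is $n^{-1/2}\|nT_n - S_{n,g,t}\|$. Their summands are bounded by $2n^{1/5}$, so the difference of two of them is again an $n$-sum. We measure the size of an $n$-sum by the seminorm
$$
N(S) = \Ex\sup_{y \in \Yc}\Big|\sum_{i=1}^n\{\phi_{i,y}(\bm V_i) - \phi_{i,y}(\bm V_i')\}\Big|,
$$
where the $\bm V_i$ and $\bm V_i'$ are independent and uniform on $[0,1]^d$. Below, $K_1$, $K_2$, $c_0$, $c_1$, $c_2$ and $c_3$ are positive absolute constants, and $\eps = 10^{-6}$.

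\begin{lem}
\label{lem:sums}
Let $S$ be an $n$-sum.
\begin{itemize}
\item[(i)] If $\lambda \geq n^{1/5}$ and $\Pr_{g,t}(\|S\| > 2\lambda) \leq 1/48$ for some $(g,t) \in \Gc \times I$, then $\|\Ex_{g,t}S\| \leq K_1\lambda$ and $N(S) \leq K_1\lambda$.
\item[(ii)] Let $y_1,\dots,y_M \in \Yc$, $M \geq 2$, and let $a > 0$ satisfy $a^2 \geq 2^{11}n^{2/5}\log M$. If, under uniform sampling, $\Var\{S(y_k) - S(y_l)\} \geq a^2$ for all $k \neq l$, then $N(S) \geq c_1a\sqrt{\log M}$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
Let $B = 8n^{1/5}$.

(i) We use Hoffmann-J{\o}rgensen's inequality in the following form \cite[Proposition~6.8]{LedTal91}: if $\Sigma$ is a sum of independent symmetric random vectors of norm at most $B$ and $\Pr(\|\Sigma\| > x) \leq 1/24$, then $\Ex\|\Sigma\| \leq 6(B + x)$. It extends from finite subsets of $\Yc$ to $\Yc$ by monotone convergence. Let $S'$ be the value of $S$ on an independent sample $\bm X_1',\dots,\bm X_n'$ from $F_{g,t}$. Taking $\Sigma = S - S'$ and $x = 4\lambda$, we obtain
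$$
\Ex_{g,t}\|S - \Ex_{g,t}S\| \leq \Ex_{g,t}\|S - S'\| \leq 72\lambda.
$$
By Markov's inequality, the events $\{\|S - \Ex_{g,t}S\| \leq 144\lambda\}$ and $\{\|S\| \leq 2\lambda\}$ intersect, so $\|\Ex_{g,t}S\| \leq 146\lambda$.

Since $p_{g,t} \geq 1/4$, the pairs $(\bm X_i,\bm X_i')$ can be generated independently as follows: with probability $1/16$, take $(\bm V_i,\bm V_i')$, and otherwise draw independently from a residual law. The residual law is invariant under exchange of the two vectors, so it gives mean zero to $\phi_{i,y}(\bm X_i) - \phi_{i,y}(\bm X_i')$. The conditional expectation of $S(y) - S'(y)$ given all the $\bm V_i$ and $\bm V_i'$ is therefore $\sum_i\{\phi_{i,y}(\bm V_i) - \phi_{i,y}(\bm V_i')\}/16$. Jensen's inequality yields $N(S) \leq 16 \cdot 72\lambda$.

(ii) We use the Sudakov minoration for Bernoulli processes \cite[Theorem~6.4.1]{Tal21}: if $\xi_1,\dots,\xi_M \in [-B,B]^n$ are at mutual Euclidean distance at least $a$, and $\epsilon_1,\dots,\epsilon_n$ are independent random signs, then $\Ex\max_k\sum_i\epsilon_i\xi_{k,i} \geq c_0\min(a\sqrt{\log M},a^2/B)$. Here $a^2 \geq 32B^2\log M$, so the minimum is $a\sqrt{\log M}$. Take $\xi_{k,i} = \phi_{i,y_k}(\bm V_i) - \phi_{i,y_k}(\bm V_i')$. For $k \neq l$, the sum $\sum_i(\xi_{k,i} - \xi_{l,i})^2$ has independent terms in $[0,4B^2]$ and mean at least $2a^2$. By Chernoff's bound, it is smaller than $a^2$ with probability at most $\exp\{-a^2/(16B^2)\} \leq M^{-2}$. The $\xi_k$ are thus $a$-separated with probability at least $1/2$. By symmetry, inserting random signs does not change $N(S)$, and the claim follows by conditioning on the $\xi_k$.
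\end{proof}

\begin{lem}
\label{lem:chain}
Let $g \in \Gc$ and let $J \subset I$ be a compact interval of positive length. Let $\lambda_n$ and $h_n \to 0$ satisfy $\lambda_n \geq n^{1/5}$ and $h_n \geq \sqrt{\ell_2/n}$ for large $n$. Suppose that, for each $t \in J$, there is a linear term for $F_{g,t}$ such that, $\Pr_{g,t}$-almost surely, only finitely many of the events $E_{n,t} = \{\|nT_n - S_{n,g,t}\| > \lambda_n\}$ occur. Then, for infinitely many $n$, there exist $t_0,t_1 \in J$ such that $h_n \leq t_1 - t_0 \leq 2h_n$, $\Pr_{g,t}(E_{n,t}) \leq \eps$ for $t \in \{t_0,t_1\}$, and
\begin{equation}
\label{eq:chain}
N(S_{n,g,t_0} - S_{n,g,t_1}) \leq K_2\lambda_nh_n\sqrt{n/\ell_2}.
\end{equation}
\end{lem}

\begin{proof}[\bf Proof]
We omit $g$ from the notation. The sets $\{t \in J : \Pr_t(\bigcup_{n \geq n_0}E_{n,t}) \leq \eps\}$, $n_0 \geq 1$, cover $J$. By Baire's theorem, one of them contains a dense subset $D$ of a nonempty open interval $J' \subset J$. Let $R \geq n_0$ be a large integer. For $k \in \{R+1,\dots,2R\}$ and $t \in D$, define
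$$
n_k = k!, \qquad \tau_k = \frac{1}{32\sqrt{n_k}}, \qquad \Delta_k = \frac{\sqrt{\log R}}{64\sqrt{n_k}}, \qquad E_{k,t}' = \bigcup_{R < l < k}E_{n_l,t}, \qquad E_{k,t}'' = E_{n_k,t} \setminus E_{k,t}'.
$$
Call $t \in D$ \emph{$k$-good} if $\Pr_t(E_{k,t}'') \leq R^{-1/2}$. For fixed $t$, the events $E_{k,t}''$ are disjoint, so $t$ fails to be $k$-good for at most $R^{1/2}$ values of $k$.

\emph{Short and long links:} Say that $s,t \in D$ are \emph{$k$-linked} if $N(S_{n_k,s} - S_{n_k,t}) \leq K_1\lambda_{n_k}$. Outside $E_{n_k,s} \cup E_{n_k,t}$, we have $\|S_{n_k,s} - S_{n_k,t}\| \leq 2\lambda_{n_k}$. By Lemma~\ref{lem:sums}(i), $s$ and $t$ are thus $k$-linked as soon as $\Pr_s(E_{n_k,t}) \leq 1/48 - \eps$. For large $R$, this holds in two situations.
\begin{itemize}
\item[(a)] If $|s-t| \leq \tau_k$, then~\eqref{eq:change} gives $\Pr_s(E_{n_k,t}) \leq 2\sqrt\eps$.
\item[(b)] If $t$ is $k$-good and $|s-t| \leq \Delta_k$, apply~\eqref{eq:change} to $E_{k,t}'$ with sample size $n_{k-1} = n_k/k$, and to $E_{k,t}''$ with sample size $n_k$. This gives $\Pr_s(E_{n_k,t}) \leq \sqrt\eps\,R^{1/(8k)} + R^{-1/4}R^{1/8} \leq 2\sqrt\eps + R^{-1/8}$.
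\end{itemize}

\emph{Choice of the sample size:} For each $k$, partition $J'$ into intervals of length $\Delta_k$, the last one being possibly shorter. Call such a cell \emph{bad} if it contains no $k$-good point, and let $B_k$ be the union of the bad cells. The step function $\sum_k\1_{B_k}$ is at most $R^{1/2}$ on the dense set $D$, and hence almost everywhere on $J'$. With $|\cdot|$ denoting Lebesgue measure, there is therefore a $k$ such that $|B_k| \leq R^{-1/2}|J'|$. Fix this $k$, and let $n = n_k$ and $h = h_n$. For large $R$, $J'$ contains at least $|J'|/(4h)$ disjoint open intervals of length $2h$. One of them, $J''$, satisfies $|J'' \cap B_k| \leq 4hR^{-1/2}$. Choose $t_0,t_1 \in D \cap J''$ which are not endpoints of cells and satisfy $t_1 - t_0 \geq h$.

\emph{Counting links:} The endpoints of the cells cut $J''$ into at most $2h/\Delta_k + 2$ open pieces. If a piece lies in a cell that is not bad, any two of its points in $D$ are joined by two links of type (b), through a $k$-good point of the cell. If a piece of length $x$ lies in a bad cell, any two of its points in $D$ are joined by at most $1 + 2x/\tau_k$ links of type (a), because $D$ is dense. Adjacent pieces are joined by one link of type (a). The number of links needed to go from $t_0$ to $t_1$ is thus at most
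$$
3(2h/\Delta_k + 2) + 8hR^{-1/2}/\tau_k = 384h\sqrt{n/\log R} + 6 + 256h\sqrt{n/R}.
$$
For large $R$, $\ell_2 \leq \log\log\{(2R)!\} \leq 2\log R$. As also $h\sqrt{n/\ell_2} \geq 1$, the triangle inequality for $N$ yields~\eqref{eq:chain}. Since $n > R$ and $R$ can be taken arbitrarily large, this occurs for infinitely many $n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}(i)]
Let $\Lambda_n = \sqrt n\rho_n = n^{1/5}(\ell\ell_2)^{2/5}$. Let $\Sc$ be the set of $g \in \Gc$ such that, for every $t \in I$, some linear term for $F_{g,t}$ satisfies $\|nT_n - S_{n,g,t}\| = o(\Lambda_n)$, $\Pr_{g,t}$-almost surely. We fix such a linear term for each $(g,t) \in \Sc \times I$. We shall show that $\Sc$ is meager in $\Gc$. By Baire's theorem, this implies that $\Sc \neq \Gc$, which is the claim. Suppose, for a contradiction, that $\Sc$ is not meager.

\emph{Local uniformity:} For $n_1 \geq 1$, let
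$$
\Ac_{n_1} = \big\{(g,t) \in \Sc \times I : \Pr_{g,t}(\|nT_n - S_{n,g,t}\| > \Lambda_n) \leq \eps \text{ for all } n \geq n_1\big\}.
$$
These sets cover $\Sc \times I$. For each $g \in \Sc$, Baire's theorem provides an integer $n_1$ and a compact interval $J \subset I$, with distinct rational endpoints, in which $\{t : (g,t) \in \Ac_{n_1}\}$ is dense. There are countably many pairs $(n_1,J)$, so one of them works for a set of functions $g$ that is dense in some nonempty open set $\Oc \subset \Gc$. Thus, every point of $\Oc \times J$ is a limit of points of $\Ac_{n_1}$. Fix $g \in \Sc \cap \Oc$, and $\eta > 0$ such that $\Oc$ contains the closed ball of center $g$ and radius $\eta$.

Fix a twice continuously differentiable function $b$ on $\R$ which vanishes outside $(-1,1)$ and satisfies $b(0) > 0$, $|b'| \leq 1$ and $|b''| \leq 1$. Set
$$
A = \frac{32K_1}{\eta b(0)}, \qquad h = h_n = (A\Lambda_n/n)^{1/2} = A^{1/2}n^{-2/5}(\ell\ell_2)^{1/5}.
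$$
Let $\theta \in (0,1)$ be arbitrary; $A$ does not depend on it. As $g \in \Sc$, Lemma~\ref{lem:chain} applies with $\lambda_n = \theta\Lambda_n$. Let $n \geq n_1$, $t_0$ and $t_1$ be as in its conclusion, with $n$ as large as needed below. We shall bound $N(S)$ from below, where $S = S_{n,g,t_0} - S_{n,g,t_1}$.

\emph{Bumps:} Choose $M = \lfloor 1/(8h)\rfloor$ points $y_1,\dots,y_M \in \Yc$ at mutual distance at least $3h$. For $l \in \{1,\dots,M\}$ and $t \in \{t_0,t_1\}$, let
$$
g_{l,t}(z) = g(z) + \eta h^2\,b\Big(\frac{z - y_l - (t - t_0)}{h}\Big), \qquad z \in [0,1].
$$
Then $g_{l,t} \in \Oc$. Since $h \leq t_1 - t_0 \leq 2h$ and $n\eta h^2b(0) = 32K_1\Lambda_n$,
\begin{equation}
\label{eq:bump:C}
n\{C_{g_{l,t}}(y_k) - C_g(y_k)\} = 8K_1\Lambda_n\,\1(k = l,\ t = t_0).
\end{equation}
The support of $g_{l,t} - g$ lies in $H_t([1/8,7/8])$, and $H_t(x) = x + t$ on $[1/8,7/8]$. Consequently, the change in the density of the observations is the same for both values of $t$:
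\begin{equation}
\label{eq:bump:p}
p_{g_{l,t},t} - p_{g,t} = e_l, \qquad \text{where} \quad e_l(\bm x) = \eta h\,b'\Big(\frac{x_1 + t_0 - y_l}{h}\Big)(1 - 2x_2).
\end{equation}
Moreover, $\int e_l = 0$ and $\int e_l^2 \leq \eta^2h^3 = o(1/n)$.

\emph{Response of the linear terms:} Fix $l$ and $t \in \{t_0,t_1\}$, and let $(\bar g,s) \in \Ac_{n_1}$ be so close to $(g_{l,t},t)$ that the exponential factor in~\eqref{eq:change} is at most $2$. This is possible by the bound on $\int e_l^2$. Since $\Pr_{g,t}(\|nT_n - S_{n,g,t}\| > \Lambda_n) \leq \eps$, we get
$$
\Pr_{\bar g,s}(\|S_{n,g,t} - S_{n,\bar g,s}\| > 2\Lambda_n) \leq 2\sqrt\eps + \eps \leq 1/48.
$$
Lemma~\ref{lem:sums}(i) then gives $\|\Ex_{\bar g,s}S_{n,g,t} - nC_{\bar g}\| \leq K_1\Lambda_n$. Keeping $n$ fixed, let $(\bar g,s)$ tend to $(g_{l,t},t)$. As the summands are bounded, the inequality passes to the limit. Combining it with $\Ex_{g,t}S_{n,g,t} = nC_g$ and~\eqref{eq:bump:C}, we find that, for all $k$,
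\begin{equation}
\label{eq:response}
\big|\Ex_{g_{l,t},t}S_{n,g,t}(y_k) - \Ex_{g,t}S_{n,g,t}(y_k) - 8K_1\Lambda_n\,\1(k = l,\ t = t_0)\big| \leq K_1\Lambda_n.
\end{equation}
By~\eqref{eq:bump:p}, the difference of expectations in~\eqref{eq:response} is the sum of the integrals against $e_l$ of the summands of $S_{n,g,t}(y_k)$. Let $\phi_{i,y}$ be the summands of $S$, and let $k \neq l$. Using~\eqref{eq:response} at $y_l$ and at $y_k$, for $t = t_0$ and for $t = t_1$, we obtain
$$
\sum_{i=1}^n\int(\phi_{i,y_l} - \phi_{i,y_k})\,e_l \geq 8K_1\Lambda_n - 4K_1\Lambda_n = n\eta h^2b(0)/8.
$$
As $\int e_l = 0$, each function $\phi_{i,y_l} - \phi_{i,y_k}$ may be centered in this sum. The Cauchy--Schwarz inequality thus shows that, under uniform sampling,
$$
\Var\{S(y_l) - S(y_k)\} \geq \frac{\{n\eta h^2b(0)/8\}^2}{n\eta^2h^3} = \frac{b(0)^2}{64}\,nh.
$$

\emph{Conclusion:} For large $n$, $nh \geq n^{3/5}$ and $\ell/3 \leq \log M \leq \ell$. Lemma~\ref{lem:sums}(ii) therefore applies and gives $N(S) \geq c_2\sqrt{nh\ell}$. On the other hand, $N(S) \leq K_2\theta\Lambda_nh\sqrt{n/\ell_2}$ by~\eqref{eq:chain}. Hence
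$$
c_2\sqrt{\ell\ell_2} \leq K_2\theta\Lambda_nh^{1/2} = K_2\theta A^{1/4}\Lambda_n^{5/4}n^{-1/4} = K_2\theta A^{1/4}\sqrt{\ell\ell_2}.
$$
This is false if $\theta < c_2/(K_2A^{1/4})$, which is the desired contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}(ii)]
Take $g = 0$, so that $C_g$ is the independence copula. For the linear term $\tilde\Cb_n$ under $F_{0,t}$, the summands of $S_{n,0,t}(y)$ are
$$
y/2 + \{\1(x_1 \leq y - t) - y\}\{\1(x_2 \leq 1/2) - 1/2\}.
$$
Suppose that $\|nT_n - S_{n,0,t}\| = o(\sqrt n\,r_n)$, $\Pr_{0,t}$-almost surely, for every $t \in I$. Let $\theta \in (0,1)$ and apply Lemma~\ref{lem:chain} with $J = I$, $\lambda_n = \theta\sqrt n\,r_n$ and $h = h_n = \sqrt{\ell_2/n}$. It provides arbitrarily large $n$, and points $t_0$ and $t_1$, such that $S = S_{n,0,t_0} - S_{n,0,t_1}$ satisfies $N(S) \leq K_2\theta\sqrt n\,r_n$. The summands of $S(y)$ are $\1(y - t_1 < x_1 \leq y - t_0)\{\1(x_2 \leq 1/2) - 1/2\}$. For $M = \lfloor 1/(8h)\rfloor$ points $y_k \in \Yc$ at mutual distance at least $3h$, these functions have disjoint supports. Under uniform sampling, we thus have $\Var\{S(y_k) - S(y_l)\} = n(t_1 - t_0)/2 \geq nh/2$ for $k \neq l$. Since $nh \geq n^{1/2}$, Lemma~\ref{lem:sums}(ii) gives $N(S) \geq c_3\sqrt{nh\ell} = c_3\sqrt n\,r_n$ for large $n$. This is a contradiction if $\theta < c_3/K_2$.
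\end{proof}

\end{document}
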